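# A Phase Transition at $1/d$ for Indiscriminate Data Poisoning of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How much poison is needed to defeat every efficient way of training a neural network? For linearly separable data in $d$ dimensions, a classical defense of Kearns and Li survives a poisoning ratio of $O(\log d/d)$. Published hardness results that cover neural networks need a ratio larger than every inverse polynomial. We show that the Kearns–Li exponent is optimal. Under the planted dense subgraph conjecture, an efficient attacker constructs separable data and poisons it at ratio $D\,d^{-1+\delta}$, for any fixed $\delta>0$. Every polynomial-time procedure that outputs a depth-$D$ ReLU network then has clean test accuracy at most $1/2+o(1)$. The network may have any polynomial width and weights of any magnitude, and the procedure may use any loss, optimizer, filter or ensemble. For constant depth, the same conclusion also follows from near-exponential hardness of learning parity with noise. The attack hides the label beneath masks at $D$ different scales, and each layer of a network can get past only one of them.

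## 1 Introduction

Indiscriminate data poisoning adds a small amount of corrupted training data in order to lower test accuracy (Biggio et al., 2012; Koh et al., 2022). Against neural networks, practical attacks have had limited success. Lu, Kamath and Yu (2023) asked whether this reflects weak attacks or an intrinsic barrier. They identified the poisoning ratio $\varepsilon_d$ as the deciding quantity, and derived a threshold below which a given parameter cannot be made stationary for a given loss.

A victim, however, is free to filter the data, change the loss, enlarge the network or aggregate many models. This leads to a broader question:

> *At what poisoning ratio does every efficient training procedure fail?*

We study it for linearly separable clean data, which is easy to learn in the absence of poison. Even here a wide gap has remained. Random subsampling tolerates $\varepsilon_d=O(\log d/d)$ (Kearns and Li, 1993). To our knowledge, the smallest ratio known to defeat networks of arbitrary polynomial size is $2^{-\log^{1-c}d}$ (Daniely, 2016; Tiegel, 2023). These results leave open whether a large network, suitably trained, could always survive a ratio such as $d^{-0.01}$.

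Our contributions are the following.

- We show, under either of two well-studied assumptions, that a ratio of $d^{-1+\delta}$ reduces every efficiently trained ReLU network of constant depth and polynomial size to random guessing. Under the first assumption this extends to depth $D$ at ratio $D\,d^{-1+\delta}$.
- We thereby locate a phase transition at $\varepsilon_d=d^{-1+o(1)}$ for all networks of depth $d^{o(1)}$. In the worst case, such networks have the same threshold exponent as a single linear classifier.
- We give one efficient attack that works against all these defenses simultaneously. It does not look at the victim's algorithm or training sample. It also covers tree ensembles, nearest neighbors and partition aggregation.

The clean distribution is part of our construction, and the result does not cover every efficiently computable predictor. Section 5 discusses both limits.

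## 2 Background

Empirical work on poisoning alternates between attacks and defenses, such as sanitization (Diakonikolas et al., 2019a) and partition aggregation (Levine and Feizi, 2021). For specific learners and distributions, optimal attacks can be analyzed directly (Suya et al., 2023). For Gaussian or log-concave features, efficient defenses tolerate a constant ratio (Awasthi et al., 2017; Diakonikolas et al., 2018). A defense with unlimited time does so on all separable data, since minimizing the 0–1 loss gives clean error at most $\varepsilon_d+o(1)$. The obstacle is therefore computational.

**Table 1:** Poisoning ratios for linearly separable data. All negative results are conditional.

| Reference | Output of the defense | Ratio | Outcome |
|---|---|---|---|
| Kearns and Li (1993) | linear | $O(\log d/d)$ | a defense succeeds |
| Feldman et al. (2006); Guruswami and Raghavendra (2009) | linear | any constant | all fail |
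| Bhattacharyya et al. (2018) | constant-degree polynomial threshold | any constant | all fail |
| Daniely (2016); Tiegel (2023) | any efficient predictor | $2^{-\log^{1-c}d}$ | all fail |
| **This work** | depth-$D$ network of any polynomial size | $D\,d^{-1+\delta}$ | all fail |

**Connection with hardness of approximation.** For linear outputs, Arora et al. (1997) proved almost-polynomial inapproximability. Diakonikolas et al. (2019b) obtained a small polynomial factor in the inverse margin, assuming the Sliding Scale Conjecture. Our attack rests on the related problem of finding a sparse vector in a real subspace; see Bhattiprolu et al. (2025) for its worst-case complexity.

**Borrowed ideas.** That a sparse secret usually avoids sparse noise is the principle behind the cryptosystem of Alekhnovich (2003). Hidden small sets in graphs were turned into hidden linear structure by Applebaum et al. (2010) and by Hardt and Moitra (2013). Our first subspace is a Tanner code (Tanner, 1981; Sipser and Spielman, 1996) whose local checks are the polynomial matrices of DeVore (2007). Our second adapts the expander inequality of Berinde et al. (2008). Revealing one hidden component per round is familiar from lower bounds for parallel optimization (Nemirovski, 1994). The main new step is to combine a hidden sparse vector with masks at many scales, which turns hardness of finding one linear function into hardness for entire networks.

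## 3 Theoretical Results

**Notation and Preliminaries.** Following Lu et al. (2023), $\mu$ is the clean distribution and $\nu$ is the poisoning distribution. The training distribution is
$$\chi=(1-\lambda)\mu+\lambda\nu,\qquad \varepsilon_d=\lambda/(1-\lambda).$$
Labels lie in $\{\pm1\}$. Features are rational vectors of polynomial bit length in the unit ball of $\mathbb R^d$. The distribution $\mu$ has *margin* $\gamma$ if some unit vector $\mathbf w$ satisfies $y\langle\mathbf w,\mathbf x\rangle\ge\gamma$ on its support.

A *defense* is any randomized algorithm that draws independent samples from $\chi$, runs in time $\mathrm{poly}(d)$, and outputs a classifier $f$. We write $\mathrm{acc}_\mu(f)=\Pr_{\mu}[f(\mathbf x)=y]$. Asymptotic notation refers to $d\to\infty$ with all constants fixed. Proofs are in Appendix A.

### 3.1 Classifiers with Few Rounds

We use only one property of a network, namely the way it reads its input. A *probe* is a rational pair $(\mathbf w,b)$. Its *answer* on $\mathbf x$ is the truth value of $\langle\mathbf w,\mathbf x\rangle\ge b$.

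**Definition 1 ($D$-round classifier).** A $D$-round classifier of size $m$ asks probes in $D$ rounds. The probes of each round are computed in time $\mathrm{poly}(d)$ from the classifier's description and the answers of earlier rounds. For every sequence of answers, at most $m$ probes are asked in total. The prediction is an arbitrary function of the answers.

**Example 1 (Neural networks).** A ReLU network with $D-1$ hidden layers, a thresholded output and $m$ units is a $D$-round classifier of size $m$. Indeed, once we fix which units are active below layer $i$, every pre-activation in layer $i$ is an affine function of $\mathbf x$ with efficiently computable coefficients. Convolutions, skip connections, frozen batch normalization and leaky ReLUs preserve this property. A max-pooling layer takes one round of pairwise comparisons.

**Example 2 (One round).** A forest of decision trees of any depth needs one round, since all its splits can be probed at once. So does a Euclidean $k$-nearest-neighbor rule, since comparing two distances is an affine test. So does *any* architecture that reads its input only through a linear layer whose outputs are quantized to $O(\log d)$ bits.

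**Example 3 (Ensembles).** Any aggregation of polynomially many $D$-round classifiers is again a $D$-round classifier. This includes bagging and partition aggregation.

### 3.2 The Phase Transition

Our first assumption is a special case of the log-density conjecture (Bhaskara et al., 2010; Chlamtáč et al., 2012). It is supported by low-degree lower bounds (Dhawan et al., 2023).

**Assumption 1 (Planted dense subgraph).** Fix $\alpha\in(0,1/4)$ and let $\kappa=\lfloor n^\alpha\rfloor$. Every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing

- the random graph $G(n,n^{\alpha-1})$, from
- its union with an independent $G(\kappa,\kappa^{\alpha/2-1})$ placed on $\kappa$ random vertices.

The second concerns learning parity with noise (LPN), for which the best known algorithms take time $2^{O(n/\log n)}$ (Blum et al., 2003).

**Assumption 2 (LPN).** There is $\eta\in(0,1/2)$ such that the following holds for every $c>0$. Let $\mathbf s\in\mathbb F_2^n$ be uniform, and consider samples $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+e)$ with $\mathbf a$ uniform and $e\sim\mathrm{Bernoulli}(\eta)$. Every algorithm running in time $2^{n^{1-c}}$ distinguishes these from uniform samples with advantage below $1/2$, for all large $n$.

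**Theorem 1 (Main result).** *Fix $\delta\in(0,1/2)$. Let $D\le d^{1-2\delta}$ and $m\le d^{\log d}$ be efficiently computable positive integer functions of $d$. Suppose that Assumption 1 holds, or that Assumption 2 holds and $D$ is constant. Then, for infinitely many $d$, a randomized polynomial-time attacker generates efficiently samplable distributions $\mu,\nu$ and a ratio*
$$\varepsilon_d\le D\,d^{-1+\delta}$$
*with the following properties.*

*(a) The clean distribution is linearly separable. Its margin is $(dm)^{-O(D)}$ under Assumption 1, and $2^{-O(\log^2d)}$ under Assumption 2.*

*(b) Every defense that outputs a $D$-round classifier $f$ of size at most $m$ satisfies*
$$\mathbb E\,\mathrm{acc}_\mu(f)\le\tfrac12+o(1).$$
*The expectation is over the attacker, the training sample and the defense.*

Taking $m=d^{\log d}$ gives one attack against networks of every polynomial size. Under Assumption 1, constant depth and any fixed polynomial size allow an inverse-polynomial margin.

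The matching defense is classical.

**Proposition 1 (Kearns and Li, 1993).** *For every constant $C$, some defense outputs a linear classifier with $\mathbb E\,\mathrm{acc}_\mu(f)\ge0.99-o(1)$ whenever $\mu$ is linearly separable and $\varepsilon_d\le C\ln d/d$.*

**Corollary 1 (Phase transition).** *Suppose Assumption 1 holds. Consider linearly separable data, polynomial-size ReLU networks of an efficiently computable depth $d^{o(1)}$, and the ratio $\varepsilon_d=d^{-a}$ for a constant $a>0$.*

- *If $a\ge1$, some defense has expected accuracy $0.99-o(1)$ against every attack.*
- *If $a<1$, some attack holds every defense to expected accuracy $1/2+o(1)$.*

*For constant depth, Assumption 2 gives the same conclusion.*

### 3.3 Trapdoor Subspaces

The attack needs a public subspace that contains a secret sparse vector, while every vector that can be found efficiently is spread over many coordinates.

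**Definition 2 (Trapdoor subspace).** A $(D,\delta,\theta)$-trapdoor subspace, where $\theta\in(0,1]$, is an efficiently samplable object with two parts.

- The *public part* consists of a rational subspace $V\subseteq\mathbb R^d$, sets $[d]\supseteq\Omega_1\supseteq\dots\supseteq\Omega_{D+1}$ of size at least $d^{1-\delta}$, and an index $j_0\in\Omega_{D+1}$.
- The *secret* is a vector $\mathbf w^*\in V$ with $w^*_{j_0}=1$, $\|\mathbf w^*\|_2\le d$, and at most $d^\delta$ nonzero entries.

Put $a_i(\mathbf w)=\max_{j\in\Omega_{i+1}}|w_j|$. Call $\mathbf w\in V$ a *leak* if, for some $i\le D$,
$$a_i(\mathbf w)>0\quad\text{and}\quad\#\{j\in\Omega_i:|w_j|\ge\theta\,a_i(\mathbf w)\}<d^{1-\delta}.$$
We require that every polynomial-time algorithm, given the public part, outputs a leak with probability $o(1)$.

Whether a given vector is a leak can be checked in polynomial time.

**Theorem 2.** *Fix $\delta\in(0,1)$. For infinitely many $d$, a $(D,\delta,\theta)$-trapdoor subspace exists*

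*(a) under Assumption 1, for every $D\le d$, with $\theta=d^{-O(1)}$;*

*(b) under Assumption 2, for every constant $D$, with $\theta=2^{-O(\log^2d)}$.*

## 4 Nested Masking Attack

Let $P$ be the orthogonal projection onto $V$. It is a rational matrix that can be computed in polynomial time. Set
$$t=\lceil d^{\delta}\ln(md)\rceil,\qquad Q=\lceil5tmd/\theta\rceil.$$

> **Algorithm 1: Nested Masking**
>
> **Input:** a $(D,\delta,\theta)$-trapdoor subspace and a size bound $m$.
>
> 1. Draw the label $y\in\{\pm1\}$ uniformly.
> 2. For $i\le D$ and $l\le t$, independently draw a uniform index $j_{il}\in\Omega_i$ and a uniform coefficient $g_{il}\in\{1/Q,2/Q,\dots,1\}$.
> 3. Form the masks $\mathbf z_i=\sum_{l=1}^tg_{il}\,\mathbf e_{j_{il}}$.
> 4. Set
> $$\mathbf x=P\Big(\sum_{i=1}^DQ^{-i}\mathbf z_i+Q^{-(D+1)}y\,\mathbf e_{j_0}\Big).$$
> 5. Return $(\mathbf x,y)$. It is *poison* if some $j_{il}$ lies in the support of $\mathbf w^*$, and *clean* otherwise.

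Let $\chi$ be the law of $(\mathbf x,y)$, and let $\lambda$ be the probability of poison. Let $\mu$ and $\nu$ be the conditional laws of clean and poisoned examples. Only the split in step 5 uses the secret, so anyone can sample from $\chi$.

**Theorem 3.** *Suppose $Dt\,d^{-1+2\delta}<1$. Then Algorithm 1 produces features in the unit ball, and:*

*(a) $\lambda\le Dt\,d^{-1+2\delta}$;*

*(b) $\mu$ has margin $Q^{-(D+1)}/d$;*

*(c) every defense that outputs a $D$-round classifier $f$ of size at most $m$ has $\mathbb E\,\mathrm{acc}_\chi(f)\le1/2+o(1)$.*

The secret is sparse, so on a clean example it misses every mask and reads off the label. A probe in the first round is spread out, so it meets $\mathbf z_1$, which overwhelms all the smaller terms.

A wide first layer may well locate $\mathbf z_1$, and the second layer may then cancel it exactly. But the second layer's probes are chosen with no information about $\mathbf z_2$, so they meet $\mathbf z_2$. Continuing in this way, $D$ rounds end before the label is reached. Width enters only through a union bound, and so costs a factor $\ln m$ in the poisoning ratio.

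**Comparison with Gradient Canceling.** The attack of Lu et al. (2023) takes a given dataset, loss and target parameter, and seeks to make that parameter stationary. Nested Masking chooses the data, and in return it works against every efficient training procedure for the classifiers of Definition 1. Under our assumptions, a robustness guarantee for such networks well above the ratio $D/d$ must therefore use properties of the clean data beyond separability.

## 5 Conclusion and Future Work

For linearly separable data and ReLU networks of subpolynomial depth, the poisoning threshold of efficient defenses is $d^{-1+o(1)}$. Random subsampling followed by linear programming already attains this exponent.

The result has three limits.

1. It relies on average-case assumptions, and its clean distribution is constructed. The margin is small and shrinks with the depth. We make no claim about benchmark datasets and report no experiments.
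2. It does not cover all efficient predictors. Networks of depth close to $d$, and networks that evaluate smooth activations at unlimited precision, fall outside it. Whether a ratio $d^{-c}$ defeats every polynomial-time predictor remains open.
3. For polynomial depth, a factor of $D$ separates the attack from the defense. We do not know whether depth buys robustness in general.

## A Proofs

Throughout, $d$ is sufficiently large. Samplers that use rejection run in expected polynomial time.

### A.1 Proof of Theorem 3

Since $\|\mathbf z_i\|_1\le t$, we have $\|\mathbf x\|_2\le2t/Q\le1$.

**(a)** Each of the $Dt$ indices lies in the support of $\mathbf w^*$ with probability at most $d^\delta/d^{1-\delta}$.

**(b)** We have $P\mathbf w^*=\mathbf w^*$. On a clean example, $\langle\mathbf w^*,\mathbf z_i\rangle=0$ for all $i$. Hence $y\langle\mathbf w^*,\mathbf x\rangle=Q^{-(D+1)}$, and the claim follows from $\|\mathbf w^*\|_2\le d$.

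**(c)** Fix the output $f$ and draw a fresh example from $\chi$. Define the partial sums
$$\mathbf x_i=P\sum_{l\le i}Q^{-l}\mathbf z_l.$$
In the *ideal run* of $f$, the probes of round $i$ are answered on $\mathbf x_i$ instead of $\mathbf x$. The ideal run is independent of $y$, so its prediction is correct with probability exactly $1/2$. Moreover, its probes in round $i$ depend only on $\mathbf z_1,\dots,\mathbf z_{i-1}$.

Condition on these earlier masks. Let $(\mathbf w,b)$ be a probe in round $i$ of the ideal run, and put $\mathbf v=P\mathbf w$ and $a=a_i(\mathbf v)$. We claim that if $\mathbf v$ is not a leak, then
$$\Pr[\text{the probe has different answers on }\mathbf x\text{ and }\mathbf x_i]\le\frac2{md}.\tag{1}$$

The later masks and $\mathbf e_{j_0}$ are supported in $\Omega_{i+1}$, so
$$|\langle\mathbf w,\mathbf x-\mathbf x_i\rangle|\le2ta\,Q^{-(i+1)}.$$
If $a=0$, the two answers agree. Otherwise they can differ only if
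$$|\langle\mathbf w,\mathbf x_i\rangle-b|\le2ta\,Q^{-(i+1)}.\tag{2}$$

Since $\mathbf v$ is not a leak, at least a $d^{-\delta}$ fraction of the indices $j\in\Omega_i$ have $|v_j|\ge\theta a$. The indices $j_{i1},\dots,j_{it}$ miss all of these with probability at most $\exp(-td^{-\delta})\le1/(md)$.

Fix the indices, and suppose $|v_{j_{il}}|\ge\theta a$ for some $l$. Condition on every coefficient except $g_{il}$. Then $\langle\mathbf w,\mathbf x_i\rangle$ is affine in $g_{il}$, with slope at least $\theta aQ^{-i}$ in absolute value. Thus (2) confines $g_{il}$ to an interval of length at most $4t/(\theta Q)$. This has probability at most
$$\frac{4t/\theta+1}{Q}\le\frac{5t}{\theta Q}\le\frac1{md},$$
which proves (1).

Let $B$ be the event that some probe of the ideal run projects to a leak. The ideal run asks at most $m$ probes. By (1), with probability at least $1-\Pr[B]-2/d$, all its answers equal the answers on $\mathbf x$. In that case the real and ideal runs coincide, by induction on the round. Averaging over $f$ gives
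$$\mathbb E\,\mathrm{acc}_\chi(f)\le\tfrac12+\Pr[B]+\tfrac2d.$$

Finally, consider the following algorithm, which uses only the public part. It samples training data from $\chi$, runs the defense, performs an ideal run, and checks whether the projection of any probe is a leak. It takes polynomial time and finds a leak with probability $\Pr[B]$. By Definition 2, $\Pr[B]=o(1)$. ∎

### A.2 Proof of Theorem 2(a)

**Construction.** Set $\alpha=\delta/4$, $n=\lfloor d^{1/(1+\alpha)}\rfloor$ and $h=\lceil8/\alpha^2\rceil$. Choose a prime $p\in[n^{\alpha^2/8},2n^{\alpha^2/8}]$. Since $p^h\ge n$, we can assign distinct polynomials $F_u\in\mathbb F_p[X]$ of degree less than $h$ to the vertices $u\in[n]$.

Sample a planted graph as in Assumption 1. By Chernoff bounds, with probability $1-o(1)$ it has at most $d$ edges, of which more than $p^2\kappa$ are planted. For the second bound, note that $\kappa^{\alpha/2}\sim n^{\alpha^2/2}$ while $p^2\le4n^{\alpha^2/4}$. Resample until both events hold. This changes the distribution by $o(1)$ in total variation.

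Index coordinates by the edges in lexicographic order, and fix any remaining coordinates to zero. Define $V$ by the equations
$$\sum_{u\sim v:\ F_u(a)=b}w_{uv}=0\qquad(v\in[n],\ a,b\in\mathbb F_p).\tag{3}$$
Take $\Omega_i=[d]$ for all $i$, and $\theta=n^{-2h}$.

A vector supported on the planted edges is subject to at most $p^2\kappa$ nontrivial equations. So there is a nonzero rational solution $\mathbf w^*$ with this support. Scale it so that an entry of largest magnitude equals $1$, and let $j_0$ be the index of that entry. Then $\mathbf w^*$ has at most $\kappa^2\le d^\delta$ nonzero entries, and $\|\mathbf w^*\|_2\le\kappa$.

**Locally sparse graphs have no leaks.** Call a graph *locally sparse* if every set of $j$ vertices with $1\le j\le n^{1-2\alpha}$ spans fewer than $3j$ edges. Define $V$ by (3) for such a graph, and let $\mathbf w\in V$ have $\|\mathbf w\|_\infty=1$. Let $S_j$ be the set of vertices incident to an edge $e$ with $|w_e|\ge n^{-j}$. These sets are nonempty and increase with $j$.

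Take $v\in S_j$ and an edge $uv$ with $|w_{uv}|\ge n^{-j}$. For each $a\in\mathbb F_p$, apply (3) with $b=F_u(a)$. It gives a neighbor $u'\ne u$ of $v$ with
$$F_{u'}(a)=F_u(a)\quad\text{and}\quad|w_{u'v}|\ge n^{-j-1}.$$
A given $u'$ arises for fewer than $h$ values of $a$. Hence $v$ has at least $p/h$ incident edges of magnitude at least $n^{-j-1}$. It follows that $S_{j+1}$ spans at least $p|S_j|/(2h)$ edges.

Suppose $|S_{2h}|\le n^{1-2\alpha}$. Local sparsity then gives, for all $j<2h$,
$$|S_{j+1}|>\frac p{6h}|S_j|\ge\sqrt p\,|S_j|.$$
This forces $|S_{2h}|>p^h\ge n$, which is impossible. So $|S_{2h}|>n^{1-2\alpha}$, and more than $n^{1-2\alpha}/2\ge d^{1-\delta}$ entries of $\mathbf w$ have magnitude at least $\theta$. The definition of a leak is invariant under scaling, so $V$ contains no leak.

**Security.** The graph $G(n,n^{\alpha-1})$ fails to be locally sparse with probability at most
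$$\sum_{1\le j\le n^{1-2\alpha}}\Big(\frac{en}j\Big)^j\Big(\frac{ej}6\,n^{\alpha-1}\Big)^{3j}\le\sum_{j\ge1}n^{-\alpha j}=o(1).$$

Given an algorithm that finds leaks, we build a distinguisher. It rejects graphs with more than $d$ edges. Otherwise it constructs $V$, runs the algorithm with every possible $j_0$, and accepts if any output is a leak. It accepts an unplanted graph with probability $o(1)$. It accepts a planted graph with probability at least the algorithm's success probability minus $o(1)$. By Assumption 1, that success probability is $o(1)$. ∎

### A.3 Proof of Theorem 2(b)

We first construct a matrix with a short planted dependency. We then amplify the gap between planted and efficiently findable dependencies by stacking many copies.

Fix integers $C>2D/\delta$ and $q\ge4/\delta$. For a large even integer $k$, set
$$K=k^C,\qquad N=2^{K^2},\qquad M=kN,\qquad W=N^q,\qquad r=\Big\lfloor\frac{k\log_2N}{2\log_2(k+1)}\Big\rfloor.$$

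Sample $A\in\{\pm1\}^{r\times M}$ as follows. Divide the columns into $k$ groups of size $N$, and choose one column uniformly from each group. Let $\mathbf e^*$ be the indicator vector of the chosen columns. Draw the rows independently and uniformly, subject to $A\mathbf e^*=\mathbf 0$.

**Lemma 1.** *Under Assumption 2, every $\mathrm{poly}(N)$-time algorithm given $A$ finds a linearly dependent set of at most $K$ columns with probability $o(1)$.*

*Proof.* Let $\pi_j=2^{-j}\binom j{\lfloor j/2\rfloor}$ be the largest point probability of a sum of $j$ random signs. Since $\pi_{j-1}/\pi_j\le1+1/j$, for $0\le j\le k$ we have
$$\frac{\pi_{k-j}}{\pi_k}\le\frac{k+1}{k-j+1}\le(k+1)^{j/k}.$$
The last step holds because the logarithm of the middle expression is convex in $j$.

The likelihood ratio of $A$ with respect to a uniform matrix is
$$\Lambda(A)=\pi_k^{-r}\,\Pr_{\mathbf e^*}[A\mathbf e^*=\mathbf 0].$$
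Two independent choices of $\mathbf e^*$ share $J\sim\mathrm{Bin}(k,1/N)$ columns. A uniform row is orthogonal to both with probability at most $\pi_k\pi_{k-J}$. Using $(k+1)^{r/k}\le\sqrt N$, we get
$$\mathbb E_{\rm unif}\,\Lambda^2\le\mathbb E\,(k+1)^{rJ/k}\le(1+N^{-1/2})^k\le2.$$
By Cauchy–Schwarz, an algorithm that succeeds with probability $\xi$ on $A$ succeeds with probability at least $\xi^2/2$ on a uniform matrix.

Suppose $\xi$ is bounded away from zero for infinitely many $k$. Take $M$ challenge samples $(\mathbf a_j,b_j)$ of dimension $r-1$, and view each $\mathbf a_j$ as a 0–1 vector. Form the columns $\sigma_j\cdot(1,\mathbf 1-2\mathbf a_j)$ with independent random signs $\sigma_j$. The resulting matrix is uniform.

A dependency among at most $K$ of these columns yields coprime integers $u_j$ with $\sum_ju_j=0$ and $\sum_ju_j\mathbf a_j=\mathbf 0$. The indices with $u_j$ odd form a nonempty set on which the $\mathbf a_j$ sum to zero modulo 2. This set is chosen without looking at the $b_j$. The sum of the corresponding $b_j$ is therefore unbiased for uniform samples, and has bias at least $(1-2\eta)^K\ge1/N$ toward zero for LPN samples.

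Repeating on $N^3$ fresh batches distinguishes the two cases with advantage $1-o(1)$. The running time is $\mathrm{poly}(N)=2^{O(k^{2C})}$. Since $r=\Theta(k^{2C+1}/\log k)$, this is at most $2^{(r-1)^{1-c}}$ for $c=1/(4C+2)$. This contradicts Assumption 2. ∎

Put $\rho=1/(MK^K)$ and $\beta=1/\log_2(1/\rho)$, so that $\rho^\beta=1/2$. Define
$$\phi(\mathbf u)=\sum_j\min\{1,|u_j|^\beta\},$$
and use the same notation for scalars. This function is a soft count of the nonzero entries. It is even and subadditive.

**Lemma 2.** *Suppose $A\mathbf u=\mathbf 0$, and the columns at the $K$ largest-magnitude entries of $\mathbf u$ are linearly independent. Then $\phi(\mathbf u)\ge\frac K2\,\phi(u_j)$ for every $j$.*

*Proof.* These columns contain a nonsingular $K\times K$ submatrix, whose determinant is a nonzero integer. Let $\zeta$ be the $K$-th largest magnitude in $\mathbf u$. Move the other columns to the right-hand side, which then has entries of magnitude at most $M\zeta$. Cramer's rule gives $\|\mathbf u\|_\infty\le K!\,M\zeta$. Thus $K$ entries have magnitude at least $\rho\|\mathbf u\|_\infty$. Finally, $\phi(\rho a)\ge\phi(a)/2$ for every scalar $a$. ∎

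Next let $H$ be a $W\times WM$ matrix, each of whose columns is a sum of five independent uniform standard basis vectors. Put $s=W/N^2$.

**Lemma 3.** *With probability $1-o(1)$, we have $\phi(H\mathbf u)\ge\phi(\mathbf u)$ for every $\mathbf u$ with at most $s$ nonzero entries.*

*Proof.* If $j$ columns meet fewer than $3j$ rows, then at least $2j$ of their $5j$ draws repeat an earlier row. The probability that this happens for some set of $j\le s$ columns is at most
$$\sum_{1\le j\le s}\Big(\frac{eWM}j\Big)^j2^{5j}\Big(\frac{5j}W\Big)^{2j}\le\sum_{j\ge1}\Big(\frac{800ek}N\Big)^j=o(1).$$
Assume it does not happen.

Order the nonzero entries of $\mathbf u$ by decreasing magnitude. Let $c_j$ count the draws of the $j$-th column that repeat a row already drawn in this order. In each row, apply subadditivity to separate the first draw from the rest. This gives
$$\phi(H\mathbf u)\ge\sum_j(5-2c_j)\,\phi(u_j).$$
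We have $c_1+\dots+c_j\le2j$, so the first $j$ coefficients sum to at least $j$. Since $\phi(u_j)$ is nonincreasing in $j$, summation by parts finishes the proof. ∎

**Construction.** Let $T$ be the least integer with $(K/4)^T>WM$, and let $j^*$ be the chosen column in the first group. A vector consists of $DT+1$ *layers* $\mathbf u^1,\dots,\mathbf u^{DT+1}$. Each layer consists of $W$ blocks $\mathbf u^\ell_v\in\mathbb R^M$. Thus
$$d=(DT+1)WM\le N^{q+2},\qquad d^{1-\delta}\le N^{q-2}=s.$$

Define $V$ by
$$A\mathbf u^\ell_v=\mathbf 0\quad\text{for all }\ell,v,\qquad\quad(\mathbf u^{\ell+1}_v)_{j^*}=(H\mathbf u^\ell)_v\quad\text{for all }\ell\le DT\text{ and all }v.\tag{4}$$
Let $\Omega_i$ consist of the first $(D+1-i)T+1$ layers. Each $\Omega_i$ has at least $WM\ge d^{1-\delta}$ coordinates. Let $j_0$ be coordinate $j^*$ of the first block of the first layer. Set
$$\theta=\rho^{\lceil\log_2(12d)\rceil}.$$
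Then $\phi(\theta)\le1/(12d)$. Also $\theta=2^{-O(\log^2d)}$, because $\log(1/\rho)=O(\log d)$.

The first layer of the secret has $\mathbf e^*$ in its first block and zeros elsewhere. Later layers are given by $\mathbf u^{\ell+1}_v=(H\mathbf u^\ell)_v\,\mathbf e^*$. This vector satisfies (4), has nonnegative integer entries, and has $w^*_{j_0}=1$. The $\ell_1$ norm of a layer grows by a factor $5k$ at each step. For large $k$ we have $\log(5k)/\log(K/4)\le2/C$, and therefore
$$\|\mathbf w^*\|_1\le(5k)^{DT+1}\le(5k)^{D+1}(WM)^{2D/C}\le d^\delta.$$
This bounds both the support size and the Euclidean norm of $\mathbf w^*$.

**Security.** Assume that $H$ satisfies Lemma 3. We show that every leak has a nonzero block whose $K$ largest entries index linearly dependent columns of $A$.

Suppose not, and let $\mathbf w=(\mathbf u^1,\dots,\mathbf u^{DT+1})$ be a counterexample that leaks at level $i$. Scale it so that $a_i(\mathbf w)=1$. Some layer $\ell_0$ in $\Omega_{i+1}$ then has $\phi(\mathbf u^{\ell_0})\ge1$. The layers $\ell_0,\dots,\ell_0+T$ all lie in $\Omega_i$.

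For such a layer, write $\mathbf u^\ell=\mathbf u'+\mathbf u''$, where $\mathbf u'$ keeps the entries of magnitude at least $\theta$. Because $\mathbf w$ is a leak, $\mathbf u'$ has fewer than $s$ nonzero entries. Also $\phi(\mathbf u'')\le1/12$, and hence $\phi(H\mathbf u'')\le5/12$. By Lemma 3,
$$\phi(H\mathbf u^\ell)\ge\phi(\mathbf u')-\tfrac5{12}\ge\phi(\mathbf u^\ell)-\tfrac12.$$

The conclusion of Lemma 2 holds for every block, trivially so for zero blocks. Summing it over the blocks of layer $\ell+1$ and using (4) gives
$$\phi(\mathbf u^{\ell+1})\ge\tfrac K2\,\phi(H\mathbf u^\ell)\ge\tfrac K4\,\phi(\mathbf u^\ell)\qquad\text{whenever }\phi(\mathbf u^\ell)\ge1.$$
Hence $\phi(\mathbf u^{\ell_0+T})\ge(K/4)^T>WM$. This is impossible, since a layer has only $WM$ entries.

Now suppose an algorithm finds leaks. Given only $A$, we sample $H$, try all $N$ values of $j^*$, run the algorithm, and inspect the blocks of its output. This takes time $\mathrm{poly}(N)$. It finds at most $K$ dependent columns with probability at least the algorithm's success probability minus $o(1)$. By Lemma 1, that success probability is $o(1)$. ∎

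### A.4 Proofs of Theorem 1, Proposition 1 and Corollary 1

*Proof of Theorem 1.* Apply Theorems 2 and 3 with $\delta/4$ in place of $\delta$. Then $t=O(d^{\delta/4}\log^2d)$, so
$$\lambda\le Dt\,d^{-1+\delta/2}\le\tfrac12D\,d^{-1+\delta}=o(1).$$
Hence $\varepsilon_d\le2\lambda\le D\,d^{-1+\delta}$. We also have $\lambda\ge1/d$, because $j_0$ lies in both $\Omega_1$ and the support of $\mathbf w^*$. So the attacker can sample both $\mu$ and $\nu$ by rejection.

Under Assumption 1 we have $Q=(dm)^{O(1)}$, and under Assumption 2 we have $Q=2^{O(\log^2d)}$. Part (a) thus follows from Theorem 3(b). Part (b) follows from Theorem 3(c) and the inequality $\mathrm{acc}_\mu(f)\le\mathrm{acc}_\chi(f)/(1-\lambda)$. ∎

*Proof of Proposition 1.* Linear classifiers have VC dimension $d+1$. So there is a constant $c_0$ such that, with probability at least $1/2$, every linear classifier consistent with $c_0d$ clean samples has accuracy at least $0.99$. A batch of $c_0d$ samples from $\chi$ is entirely clean with probability $(1+\varepsilon_d)^{-c_0d}\ge d^{-Cc_0}$.

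Draw $\lceil d^{Cc_0+1}\rceil$ batches, and fit each by linear programming when possible. With probability $1-o(1)$, some candidate has clean accuracy at least $0.99$. Return the candidate that does best on $d$ fresh samples from $\chi$. By Hoeffding's inequality and $|\mathrm{acc}_\chi-\mathrm{acc}_\mu|\le\lambda$, this selection loses only $o(1)$. ∎

*Proof of Corollary 1.* The case $a\ge1$ is Proposition 1. For $a<1$, apply Theorem 1 with $\delta=(1-a)/2$ and $m=\lfloor d^{\log d}\rfloor$. The resulting ratio is at most $d^{-a}$. To raise it to exactly $d^{-a}$, count part of the clean mass as poison, which leaves $\mu$ and $\chi$ unchanged. ∎
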